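# FINITE TERMINATION OF THE SUBSPACE SEARCH METHOD: A SHARP STEPLENGTH THRESHOLD FOR UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subspace search method splits a sign-constrained least squares problem into $l\ge2$ subproblems and moves towards their solutions with a steplength $\alpha\in(0,1)$. Its convergence theorem, stated for $\alpha<1/(l-1)$, has two alternatives: a solution is reached after finitely many steps, or only in the limit. We determine when one can tell which alternative occurs, for rational data and exact arithmetic. If $\alpha<1/l$, a run terminates only if it starts at a solution. If $\alpha=1/l$, termination can be arbitrarily late, but it is decidable. For every rational $\alpha\in(1/l,1)$ there is one fixed problem on which every run converges, while termination is an undecidable property of the starting point. A modification which always terminates for $\alpha\le1/l$ and an application to linear programming are also given.

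*Key words:* Subspace search method, Nonnegative least squares, Finite termination, Undecidability.

## 1. Introduction

We study the problem

$$\min\ \tfrac12\|Ax+By-b\|^2\quad \text{s.t.}\quad x\ge0, \tag{1.1}$$

where the columns of $A$ and $B$ are divided into $l\ge2$ blocks in all. The subspace search method of Wei [1] minimizes over each block separately and combines the results with a steplength $\alpha$. Theorem 3.4 of [1] states that, for $\alpha<1/(l-1)$, either an iterate is optimal or the corrections tend to zero. The modified method of [1] uses the slightly shorter step $1/l$. It is natural to ask which of the two alternatives holds for a given problem and starting point. The answer turns out to depend on the small gap between these two steplengths.

Convergence itself is now well understood, since the method is a relaxed gradient projection and Salzo's theorem [2] covers $\alpha<2/l$. Finite termination of projection methods is usually derived from sharpness of the minimum [3], which fails for the zero-residual problems used below. Active constraints are identified in finitely many steps under strict complementarity [4]. Without it, the results of [5, 6] confine the active set between two extreme sets. None of these results decides between Wei's alternatives.

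General piecewise affine maps can simulate Turing machines [7, 8], but those constructions use nonsymmetric matrices. Symmetric networks have Lyapunov functions which restrict their dynamics [9]. The closest result known to us is that of Šíma, Orponen and Antti-Poika [10], who show that symmetric analog networks are universal when driven by an external clock. The subspace search method has no clock, and it descends on a convex quadratic.

Let $L\le l$ be the norm of the sum of the orthogonal projections onto the column spaces of the blocks, and let $0<\alpha<1$. We prove the following.

* If $\alpha L<1$, no run terminates unless it starts at a solution. If $\alpha L=1$, termination is decidable for rational data.
* For every $l\ge2$ and rational $\alpha>1/l$, there is a fixed rational problem with $l$ blocks for which termination from a given rational starting point is undecidable.

Thus undecidability begins exactly beyond $1/l$, inside the range of [1]. It requires nonunique solutions. For the same steplengths, however, whether the *subproblem solutions* ever form an optimal point is undecidable even for a fixed strongly convex problem.

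These statements concern exact arithmetic. Our starting points are special, having all blocks equal, and we make no claim that they are typical.

Section 2 derives the recursion on which the proofs rest. Sections 3 and 4 contain the decidability and undecidability results. Section 5 gives a finite modification and treats the linear programming formulation of [1].

## 2. Derivation of the Recursion

Here we rewrite the method in terms of the contributions of the blocks. Let $A=(A_1,\dots,A_{l_1})$, $B=(B_1,\dots,B_{l_2})$ and $l=l_1+l_2$. Throughout, $0<\alpha<1$ and $\beta=1-\alpha$.

**Algorithm A** [1]. Given $x^k\ge0$ and $y^k$, put $r^k=b-Ax^k-By^k$.

(i) For each $i$, let $\hat x_i^k$ minimize $\|r^k-A_i(x_i-x_i^k)\|$ over $x_i\ge0$. For each $j$, let $\hat y_j^k$ minimize $\|r^k-B_j(y_j-y_j^k)\|$.

(ii) Set $(x^{k+1},y^{k+1})=\beta(x^k,y^k)+\alpha(\hat x^k,\hat y^k)$.

A run *terminates* if some $(x^k,y^k)$ solves (1.1). This is the stopping test of [1] with tolerance zero. If each block has full column rank, it is equivalent to $(\hat x^k,\hat y^k)=(x^k,y^k)$.

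Let $E$ be the product of the column spaces of the blocks. Let $z^k\in E$ have components $A_ix_i^k$, $B_jy_j^k$, and let $p^k\in E$ have components $A_i\hat x_i^k$, $B_j\hat y_j^k$. The feasible points form a polyhedral cone $K\subset E$. Put

$$Sz=z_1+\dots+z_l,\qquad f(z)=\tfrac12\|Sz-b\|^2,\qquad Q=S^*S .$$

Then $\|Q\|=\|SS^*\|=L$. With $P_K$ the projection onto $K$, the algorithm reads

$$u^k=z^k-\nabla f(z^k),\qquad p^k=P_K(u^k),\qquad z^{k+1}=\beta z^k+\alpha p^k. \tag{2.1}$$

Since $\nabla f$ is affine, we obtain, with $T=I-\alpha Q$ and $c=\alpha S^*b$,

$$u^{k+1}=Tp^k+\beta n^k+c,\qquad p^k=P_K(u^k),\qquad n^k=u^k-p^k. \tag{2.2}$$

Let $F^k$ be the face of $K$ whose relative interior contains $p^k$. Then

$$\langle n^k,z\rangle\le0\quad(z\in K),\qquad n^k\perp F^k. \tag{2.3}$$

For a subspace $V$, we write $\Pi_V$ for the orthogonal projection onto $V$, and $T_V=\Pi_VT|_V$.

A minimizer of $f$ on $K$ exists because $SK$ is closed. The following is therefore the constant-parameter case of the convergence theorem in [2].

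**Lemma 2.1** [2]. *If $\alpha L<2$, the sequences $z^k$ and $p^k$ in (2.1) converge to the same minimizer of $f$ on $K$.*

## 3. Decidability Results

We first show that the recursion eventually becomes affine when $\alpha L\le1$. In the two lemmas, $K$ is any polyhedral cone and $T$ is any symmetric operator with $0\preceq T\preceq I$. The first proof combines the monotonicity of the Rayleigh quotient, familiar from the power method, with an error bound in the manner of Luo and Tseng [11].

**Lemma 3.1.** *Suppose that (2.2) holds with $c=0$ and that $p^k\ne0$ for all $k$. Then $p^k/\|p^k\|$ and $\|p^{k+1}\|/\|p^k\|$ converge.*

*Proof.* Put $\mu_k=\langle p^k,Tp^k\rangle/\|p^k\|^2\le1$. We have $\mu_k>0$, since $Tp^k=0$ would give $p^{k+1}=P_K(\beta n^k)=0$.

Fix $k$ and write $\mu=\mu_k$. Let $p,n,p',n'$ be the vectors $p^k,n^k,p^{k+1},n^{k+1}$ divided by $\|p^k\|$. Put $d=p'-\mu p$ and $\sigma=-\langle n',p\rangle\ge0$. By (2.2) and (2.3),

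$$(T-\mu I)p=d+n'-\beta n,\qquad \langle (T-\mu I)p,d\rangle\ge\|d\|^2+\mu\sigma. \tag{3.1}$$

Hence

$$\langle p',(T-\mu I)p'\rangle=2\mu\langle (T-\mu I)p,d\rangle+\langle d,(T-\mu I)d\rangle\ge\mu\|d\|^2+2\mu^2\sigma .$$

Also $\|p'\|^2\le\langle p',Tp\rangle\le\|p'\|$, so $\|p'\|\le1$. Therefore $\mu_k$ increases to a limit $\mu_\infty$, and $\Delta_k=\mu_\infty-\mu_k$ satisfies

$$\Delta_k-\Delta_{k+1}\ge\mu_0\|d\|^2+2\mu_0^2\sigma. \tag{3.2}$$

Let $V=\operatorname{span}F^k\cap\operatorname{span}F^{k+1}$ and $w=\Pi_Vp$. The constants below are independent of $k$, because there are finitely many faces. The vector $p$ lies in $\operatorname{span}F^k$ and within $\|d\|/\mu$ of $\operatorname{span}F^{k+1}$. Thus $\|p-w\|=O(\|d\|)$.

Since $n,n'\perp V$, (3.1) gives $\|(T_V-\mu I)w\|=O(\|d\|)$. Expanding about $p$ and using (3.1) again,

$$\langle w,(T-\mu I)w\rangle=-2\langle p-w,d\rangle+2\sigma+O(\|d\|^2)=O(\|d\|^2+\sigma).$$

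The symmetric operator $N=T_V-\mu_\infty I$ satisfies $|\langle w,Nw\rangle|=O(\|Nw\|^2)$, as diagonalization shows. Consequently

$$\Delta_k\|w\|^2=\langle w,(T-\mu I)w\rangle-\langle w,Nw\rangle=O(\|d\|^2+\sigma+\Delta_k^2).$$

As $k\to\infty$, we have $\Delta_k\to0$ and $\|w\|\to1$. Hence (3.2) gives $\Delta_k=O(\Delta_k-\Delta_{k+1})$ for large $k$. So $\Delta_k$, and with it $\|d\|$, tends to zero geometrically. The conclusion follows from $\|p'/\|p'\|-p\|\le2\|d\|/\mu_0$ and $|\,\|p'\|-\mu|\le\|d\|$. ∎

**Lemma 3.2.** *Suppose that (2.2) holds and that $p^k$ converges. Then $F^k$ is eventually constant.*

*Proof.* Write $K=\Lambda+\operatorname{cone}(a_1,\dots,a_\nu)$, where $\Lambda$ is a subspace. We use induction on $\nu$, the case $\nu=0$ being trivial.

By projecting (2.2) onto $\operatorname{span}K$, we may assume that $K$ spans the space. If $\Lambda$ contains an eigenvector of $T$, we project onto its orthogonal complement. This preserves the form of (2.2) and maps faces bijectively to faces. So we may also assume that $\Lambda$ contains no eigenvector of $T$.

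If some $a_i$ lies outside $F^k$ for all large $k$, delete it from the generators. This changes neither $p^k$ nor $F^k$ for large $k$. If some $a_i$ lies in $F^k$ for all large $k$, adjoin it to $\Lambda$. By (2.3) this does not change $p^k$, and the new face $F^k+\mathbb Ra_i$ determines $F^k=K\cap\operatorname{span}F^k$. In both cases the induction hypothesis applies.

Suppose that neither case occurs. Then the following hold for any numbers $t_k>0$.

(a) *If $p^k/t_k\to v$, then $v\in\Lambda$.* Indeed, $v\in F^k$ for all large $k$, since the faces are closed and finite in number. A generator with a positive coefficient in $v$ would belong to all these faces.

(b) *If $(n^{k+1}-\beta n^k)/t_k\to g$, then $g=0$.* Indeed, $g\perp\Lambda$. If $\langle a_i,g\rangle<0$, then $\langle a_i,n^{k+1}\rangle<0$ for all large $k$. If $\langle a_i,g\rangle>0$, then $\langle a_i,n^k\rangle<0$ for all large $k$. Either way $a_i$ would eventually lie outside $F^k$. So $g\perp K$.

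By (a), $\lim p^k\in\Lambda$. After a translation, which changes only $c$, we have $p^k\to0$. Then (b) with $t_k=1$ gives $c=0$. If some $p^k$ is zero, all later ones are, and we are done.

Otherwise Lemma 3.1 gives $p^k/\|p^k\|\to v$ and $\|p^{k+1}\|/\|p^k\|\to\mu$. With $t_k=\|p^k\|$, (a) gives $v\in\Lambda$ and (b) gives $Tv=\mu v$. This is a contradiction. ∎

**Theorem 3.3.** *(i) If $\alpha L<1$, a run terminates only if it starts at a solution.*

*(ii) For rational data, steplength and starting point with $\alpha L\le1$, it is decidable whether the run terminates. It is also decidable whether some $(\hat x^k,\hat y^k)$ solves (1.1).*

*(iii) For rational input with $\alpha L<2$, termination is decidable if $f$ has a unique minimizer on $K$.*

*Proof.* (i) Let $z^{k+1}$ be optimal and $d=p^k-z^k$. The projection inequality gives $\langle\nabla f(z^k),d\rangle\le-\|d\|^2$. Since $z^{k+1}$ lies strictly inside the feasible segment $[z^k,p^k]$ when $d\neq0$,

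$$0=\langle\nabla f(z^{k+1}),d\rangle\le(\alpha L-1)\|d\|^2 .$$

Hence $d=0$ and $z^k$ is optimal. Backward induction proves (i).

(ii) All iterates are rational and computable. We show that, for a given $k$, one can test whether $F^j=F^k$ for all $j\ge k$.

Put $V=\operatorname{span}F^k$. The set of $u$ whose projection lies in the relative interior of $F^k$ is given by finitely many rational linear equations and inequalities, some strict. On this set, (2.2) is the affine map

$$u\mapsto \big(T\Pi_V+\beta(I-\Pi_V)\big)u+c .$$

Its linear part is block triangular with diagonal blocks $T_V$ and $\beta I$, so its eigenvalues are real and nonnegative. After $\dim E$ steps, each of the defining linear forms therefore takes values $\sum_i\pi_i(j)\rho_i^j$ along the orbit. Here the $\rho_i$ are distinct positive algebraic numbers and the $\pi_i$ are computable polynomials with real algebraic coefficients. Unless this sum is identically zero, its leading term determines its sign from a computable index on. So the test is effective.

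By Lemmas 2.1 and 3.2, the test succeeds for some $k$. From then on, the differences $z^{j+1}-z^j$ are the iterates of one linear map. They vanish at some time if and only if they vanish at $j=k+\dim E$. This decides termination.

Projecting (2.2) onto $V$ also gives

$$p^{j+1}=p^j-\alpha\Pi_V\nabla f(p^j),\qquad j\ge k. \tag{3.3}$$

If some $p^j$ with $j\ge k$ is optimal, then $T_V^{\,j-k}(p^{k+1}-p^k)=0$. As $T_V$ is symmetric, the sequence is then constant from $p^{k+1}$ on. So it suffices to inspect $p^0,\dots,p^{k+1}$.

(iii) Compute the minimizer $z^*$, the face $F$ containing it in its relative interior, and $V=\operatorname{span}F$. Since $\Pi_V\nabla f(z^*)=0$, we can compute $\rho>0$ such that $\Pi_V(z-\nabla f(z))\in F$ whenever $\|z-z^*\|<\rho$. By Lemma 2.1 we can find $k$ with $\|z^k-z^*\|<\rho$.

Suppose that the run terminates. Since $F$ is a face, backward induction in (2.1) shows that all $z^j$ and $p^j$ lie in $F$. So $p^j=P_F(u^j)$. As $\|T_V\|\le1$, it follows that $z^{j+1}-z^*=T_V(z^j-z^*)$ for all $j\ge k$. Symmetry now forces $z^{k+1}=z^*$, which can be checked. ∎

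## 4. Undecidability Results

We now construct a problem on which Algorithm A executes a computer program and terminates exactly when the program halts. In this section $\alpha$ is rational.

We repeatedly use the fact that a rational positive semidefinite matrix equals $H^TH$ for some rational rectangular $H$. This follows from symmetric Gaussian elimination and Lagrange's four-square theorem.

Let $\Theta$ be a symmetric matrix, and call some of the coordinates *constrained*. Let $P(u)$ be obtained from $u$ by taking positive parts in the constrained coordinates. Put

$$\Psi(u)=\Theta P(u)+\beta(u-P(u)),\qquad W=(\Theta-\beta I)/\alpha. \tag{4.1}$$

Let $\bar x$ have entry $0$ in the constrained coordinates and $1$ in the others.

**Lemma 4.1.** *Suppose that $\Theta$ is rational and $(1-\alpha l)I\preceq\Theta\preceq I$. Then there is a rational problem (1.1), without free variables and with $l$ blocks each having orthonormal columns, with the following properties.*

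*(i) The point $(\bar x,\dots,\bar x)$ has residual zero, and*

$$1-\lambda_{\min}(\Theta)\le\alpha L\le\max\{1-\lambda_{\min}(\Theta),\ \alpha l/(l-1)\}.$$

*(ii) Let $e$ be nonnegative in the constrained coordinates, and let $u^k=\Psi^k(We)$. Let $\varepsilon>0$ satisfy $\varepsilon\|e\|\le1$ and $\varepsilon\|u^k\|\le1$ for all $k$. Then the run starting from $x_i^0=\bar x+\varepsilon e$, $i=1,\dots,l$, satisfies*

$$W(x_i^k-\bar x)=\varepsilon u^k,\qquad \hat x_i^k=\bar x+\varepsilon P(u^k).$$

*If $W$ is nonsingular, this run terminates if and only if $u^{k+1}=u^k$ for some $k$.*

*Proof.* Consider the matrix with $l$ diagonal blocks $I$ and all other blocks $-W/(l-1)$. Its eigenvalues are $1-\omega$ and $1+\omega/(l-1)$, where $\omega\in[1-l,1]$ runs over the eigenvalues of $W$. So it equals $A^TA$ for a rational $A$, and $L$ is its largest eigenvalue. Taking $b=A(\bar x,\dots,\bar x)$ gives (i).

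If all blocks equal $\bar x+e'$ and $\|We'\|\le1$, each subproblem has the unique solution $(\bar x+We')_+=\bar x+P(We')$. The next value of $We'$ is then $\beta We'+\alpha WP(We')=\Psi(We')$. Since $\Psi$ is positively homogeneous, (ii) follows by induction. ∎

**Example.** Let $\alpha\ge1/l$. Take two coordinates, of which the first is constrained. Let $\Theta$ be the orthogonal projection onto the line through $(t,1)$, where $t>0$ is rational and $\tau=1/(1+t^2)>\beta$. For $\Delta>0$ and $u^0=(-\Delta,1)$, the first entry of $W^{-1}u^0$ is $((\tau-\beta)\Delta+\tau t)/\beta>0$.

While $u_1^k<0$, we have $u_2^k=\tau^k$ and $u_1^{k+1}=\beta u_1^k+t\tau^{k+1}$. So $u_1^k$ becomes nonnegative, at a time which tends to infinity with $\Delta$, and the next point is fixed. Thus termination can be arbitrarily late already for $\alpha=1/l$. The construction below triggers this mechanism when a program halts.

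A *counter machine* has finitely many counters, holding nonnegative integers, and finitely many instructions of the following kinds:

* increase a counter by one and jump;
* jump to one instruction if a counter is zero, and otherwise decrease it by one and jump to another;
* halt.

By Minsky's theorem [12], there is a fixed machine for which halting from a given configuration is undecidable. We may assume that it has one halting instruction and empties its counters before reaching it.

Encode a configuration by $w=(q,\zeta)\ge0$, where $q$ is the unit vector of the current instruction and $\zeta$ lists the counters. The halting configuration is a unit vector $h$. If instruction $i$ tests counter $j$, then $(q_i-\zeta_j)_+$ is the indicator of the first branch being taken, and $q_i-(q_i-\zeta_j)_+$ is that of the second. The next configuration is linear in these quantities and in $w=w_+$. Hence there are integer matrices $X,Y$ such that

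$$\varphi(w)=Y(Xw)_+$$

maps each nonhalting configuration to its successor, and $\varphi(h)=0$.

The next lemma turns $\varphi$ into a gradient map, by passing the configuration back and forth between two registers. For a matrix $C$, write $\Gamma_C(\xi)=C^T(C\xi)_+$.

**Lemma 4.2.** *Let $0<a<\beta$ be rational. For every sufficiently small rational $\rho>0$, there is a rational matrix $C$ with $C^TC\prec I$, whose first row is a positive multiple of $(h^T,h^T)$, such that the map*

$$\Phi(\xi)=-a\xi+(a+\beta)\Gamma_C(\xi)$$

*satisfies $\|\Phi(\xi)\|\le\frac\beta2\|\xi\|$ and, for all $w\ge0$,*

$$\Phi(w,0)=\rho\,(0,\varphi(w)),\qquad \Phi(0,w)=\rho\,(\varphi(w),0). \tag{4.2}$$

*Proof.* Write $Y=Y_+-Y_-$ with nonnegative integer matrices $Y_\pm$, and put

$$U=\begin{pmatrix}h^T&h^T\\ X&-Y_-^T\\ -Y_-^T&X\end{pmatrix},\qquad U'=\begin{pmatrix}h^T&h^T\\ X&-Y_+^T\\ -Y_+^T&X\end{pmatrix},\qquad G=\Gamma_U-\Gamma_{U'} .$$

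For $w\ge0$, both $U(w,0)$ and $U'(w,0)$ have positive part $(h^Tw,(Xw)_+,0)$. Hence $G(w,0)=(0,\varphi(w))$. In the same way $G(0,w)=(\varphi(w),0)$.

Put $\theta=a/(a+\beta)<1/2$ and $\epsilon=\rho/(a+\beta)$. Write $\epsilon=\sum_i\epsilon_i^2$ with rational $\epsilon_i>0$. For small $\rho$, choose a rational $H$ with $H^TH=\theta I-\epsilon U'^TU'$. Form $C$ by stacking the matrices $\epsilon_iU$, the matrices $-\epsilon_iU'$, and $H$ and $-H$.

Every matrix $M$ satisfies $\Gamma_M(\xi)+\Gamma_{-M}(\xi)=M^TM\xi$. Therefore

$$\Gamma_C(\xi)=\epsilon G(\xi)+\theta\xi,\qquad C^TC=2\theta I+\epsilon(U^TU-U'^TU').$$

So $\Phi=\rho G$, and both required inequalities hold for small $\rho$. ∎

Simulation alone does not give termination. The averaging in step (ii) leaves a trace of every earlier step in the iterate, and all these traces must be cancelled exactly. For this we use the classical dilation of a positive contraction to an orthogonal projection (see [13]). The added coordinates of $u^k$ stay negative during the computation. After the machine halts, they all become nonnegative at the same step.

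**Lemma 4.3.** *Let $0<a<\beta$ be rational. There are a rational symmetric matrix $\Theta$ with spectrum $\{-a,0,1\}$ and a set of constrained coordinates with the following property. From any configuration $w^0$ one can compute a rational vector $e$, nonnegative in the constrained coordinates, and a bound for the orbit $u^k=\Psi^k(We)$. This orbit reaches a fixed point if and only if the machine halts from $w^0$.*

*Proof.* **Step 1: the matrix.** Fix a rational $\tau\in(\beta,1)$ and put

$$\lambda=\tau/\beta>1,\qquad \kappa=(\lambda-1)/(\lambda+1).$$

Apply Lemma 4.2 with $\rho=\beta\lambda^{-M}$, where $M$ is a large integer. Choose a rational $D$ with $D^TD=I-C^TC$, and put $R=D(D^TD)^{-1}C^T$. Let $e_1$ be the first unit vector and $\mathbf 1$ the vector of ones. For a rational $\chi\ge1$, to be fixed below, define

$$Z=\begin{pmatrix}-C\\ D\\ 0\end{pmatrix},\qquad s=\begin{pmatrix}e_1\\ Re_1\\ \chi\end{pmatrix},\qquad r=\begin{pmatrix}\mathbf 1\\ R\mathbf 1\\ -(1+e_1^TR^TR\mathbf 1)/\chi\end{pmatrix}. \tag{4.3}$$

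These have $n_1$ rows, in three groups, and only the first group is constrained. We have $Z^TZ=I$, $Z^Ts=Z^Tr=0$ and $s^Tr=0$. Let $\Omega$ be the orthogonal complement of $\operatorname{range}Z+\mathbb Rs$, so that $r\in\Omega$. Fix a rational $r_0$ with $\|r\|\le r_0$ for all $\chi\ge1$, and put

$$\eta=\frac{(1-\tau)\kappa\alpha}{2(r_0+1)} .$$

Next we choose a rational $n_2\times n_1$ matrix $J$ and a rational vector $g>0$ such that

$$J^TJ=\frac\alpha\beta I,\qquad J^Tg=0,\qquad \|g\|^2=\frac{1-\tau}{\tau}\|s\|^2,\qquad |J\omega|\le\eta\|\omega\|\,g . \tag{4.4}$$

The last inequality is componentwise and holds for all $\omega$. To obtain (4.4), stack $J=(J_0;-J_0;0)$ and $g=(\gamma\mathbf 1;\gamma\mathbf 1;g_0)$, where $J_0^TJ_0=\frac{\alpha}{2\beta}I$ and $\gamma\ge\|J\|/\eta$ is rational. Then fix $\chi$ so large that the third condition can be met by a rational vector $g_0>0$.

We work in $\mathbb R^{n_1}\times\mathbb R^{n_2}$, where all $n_2$ new coordinates are constrained. Let $\Pi$ be the orthogonal projection onto

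$$\{(\omega,J\omega):\omega\in\Omega\}\oplus\mathbb R(s,g),$$

and define

$$\Theta(v,d)=\Pi(v,d)-a\,(ZZ^Tv,0).$$

This matrix is rational and symmetric, with spectrum $\{-a,0,1\}$. For $\omega\in\Omega$, (4.4) gives

$$\Pi(v,0)=\beta(\Pi_\Omega v,J\Pi_\Omega v)+\tau\frac{s^Tv}{\|s\|^2}(s,g), \tag{4.5}$$

$$\Pi(0,\delta g+J\omega)=\alpha(\omega,J\omega)+(1-\tau)\delta\,(s,g). \tag{4.6}$$

**Step 2: one iteration.** Consider a point

$$u=(v,d),\qquad v=Z\xi+\sigma s,\qquad d=\delta g+J\omega,\qquad \omega\in\Omega, \tag{4.7}$$

with $d\le0$. Then $P(u)=(v+t,0)$, where $t=((C\xi-\sigma e_1)_+,0,0)$. Put $\mu=s^Tt/\|s\|^2=t_1/\|s\|^2$, so that $t=ZZ^Tt+\mu s+\Pi_\Omega t$. Substituting in (4.1) and using (4.5), we find that $\Psi(u)$ again has the form (4.7), with

$$\begin{aligned}\xi^+&=-a\xi+(a+\beta)C^T(C\xi-\sigma e_1)_+, &\qquad \sigma^+&=\tau\sigma+(\tau-\beta)\mu,\\ \omega^+&=\beta(\omega+\Pi_\Omega t), &\qquad \delta^+&=\beta\delta+\tau(\sigma+\mu).\end{aligned} \tag{4.8}$$

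If $\sigma=0$, then $\xi^+=\Phi(\xi)$ and $\mu=c_0\big((h^T,h^T)\xi\big)_+$, where $c_0>0$ is a fixed rational number.

**Step 3: the starting point.** Let $\xi^0=(w^0,0)$. Choose an integer $N\ge0$ such that

$$\Delta:=c_0\lambda^N(1+\lambda)/2\ge\|\xi^0\| .$$

Define $u^0$ by (4.7), with $\sigma_0=0$, $\delta_0=-\Delta$ and $\omega^0=(2\Delta/\alpha)r$.

The matrix $W^{-1}$ acts as $-\alpha/(a+\beta)$ on vectors $(Z\xi,0)$, and as $(\Pi-\alpha I)/\beta$ on their orthogonal complement. By (4.6),

$$e:=W^{-1}u^0=\Big(-\frac{\alpha}{a+\beta}Z\xi^0+\frac\Delta\beta\big(2r-(1-\tau)s\big),\ \ \frac\Delta\beta(\tau-\beta)g\Big).$$

The second component is positive. The constrained entries of the first component are at least $(\Delta-\|\xi^0\|)/\beta\ge0$. So $e$ has the required signs.

**Step 4: the orbit.** Define sequences by (4.8). They describe $u^k$ up to and including the first index at which $d^k\le0$ fails. Let $w^k=\varphi^k(w^0)$, and let $k_h\le\infty$ be the time at which $w^k=h$.

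By (4.2), for $k\le k_h$ the vector $\xi^k$ is alternately $\rho^k(w^k,0)$ and $\rho^k(0,w^k)$, and

$$\sigma_k=0,\qquad \delta_k=-\Delta\beta^k. \tag{4.9}$$

Here we have used that $\mu_k=0$ for $k<k_h$.

If $k_h$ is finite, then $\mu_{k_h}=c_0\rho^{k_h}$, and $\xi^k=0$, $t^k=0$ for all $k>k_h$. For $k=k_h+j$ with $j\ge1$, induction gives

$$\sigma_k=(\tau-\beta)\tau^{j-1}c_0\rho^{k_h},\qquad \delta_k=-\Delta\beta^k+\tau^jc_0\rho^{k_h}=\beta^k\big(-\Delta+c_0\lambda^{\,j-Mk_h}\big). \tag{4.10}$$

In both cases $\|t^k\|\le\|\xi^k\|\le(\beta/2)^k\Delta$, and so $\|\beta^{-k}\omega^k-\omega^0\|\le2\Delta$. It follows that $\omega^k$ is nonnegative in the constrained coordinates and that $\|\omega^k\|\le2\Delta\beta^k(r_0+1)/\alpha$. By (4.4),

$$|J\omega^k|\le(1-\tau)\kappa\Delta\beta^k g. \tag{4.11}$$

Suppose that the machine never halts. Then (4.9) and (4.11) give $d^k<0$ for all $k$. The coefficient $\delta_k=-\Delta\beta^k$ changes at every step, so no fixed point is reached.

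Suppose that it halts, and put $k_1=(M+1)k_h+N+1$. By (4.9), (4.10) and the choice of $\Delta$,

$$\delta_k\le-\kappa\Delta\beta^k\quad(k<k_1),\qquad \delta_{k_1}=\kappa\Delta\beta^{k_1}.$$

Hence $d^k<0$ for $k<k_1$, and $d^{k_1}>0$. All constrained entries of $u^{k_1}=(\sigma_{k_1}s,d^{k_1})$ are nonnegative. Therefore

$$u^{k_1+1}=\Pi u^{k_1}=\alpha(\omega^{k_1},J\omega^{k_1})+\big(\tau\sigma_{k_1}+(1-\tau)\delta_{k_1}\big)(s,g).$$

The constrained entries of this vector are nonnegative, by the signs of $\omega^{k_1}$ and $s$ and by (4.11). It lies in the range of $\Pi$, so it is a fixed point of $\Psi$.

Finally, $|\delta_k|\le\Delta$ and $0\le\sigma_k\le2\Delta$ for $k\le k_1$, and for all $k$ if the machine does not halt. The last step is an orthogonal projection. Hence in both cases $\|u^k\|\le\Delta(1+2\|s\|+2\|g\|)$ for all $k$. ∎

**Theorem 4.4.** *Let $l\ge2$ and let $\alpha\in(1/l,1)$ be rational. There is a fixed rational problem (1.1) with $l$ blocks, each having orthonormal columns, such that:*

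*(i) every run of Algorithm A converges to a solution;*

*(ii) it is undecidable whether the run from a given rational starting point terminates;*

*(iii) the length of the terminating runs is not bounded by any computable function of the rational starting point.*

*If moreover $\alpha\le1-1/l$, the problem can be chosen with $\alpha L>1$ arbitrarily close to $1$.*

*Proof.* Choose a rational $a$ with $0<a<\min\{\beta,\alpha l-1\}$. The matrix $\Theta$ of Lemma 4.3 satisfies the hypothesis of Lemma 4.1. The matrix $W$ is nonsingular because $\beta\notin\{-a,0,1\}$. For the resulting problem,

$$1+a\le\alpha L\le\max\{1+a,\ \alpha l/(l-1)\}<2 .$$

Lemma 2.1 gives (i), and taking $a$ small gives the last assertion.

Given $w^0$, compute $e$ and the bound of Lemma 4.3, and then a rational $\varepsilon$ as in Lemma 4.1(ii). The run from $x_i^0=\bar x+\varepsilon e$ terminates if and only if the machine halts from $w^0$. This proves (ii). A computable bound on the length would decide termination, so (iii) follows. ∎

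Since each block has orthonormal columns, the iteration in Theorem 4.4 is also the ordinary relaxed gradient projection method

$$x^{k+1}=(1-\alpha)x^k+\alpha\big(x^k-A^T(Ax^k-b)\big)_+ .$$

For any rational $\alpha\in(0,1)$ one can choose $l$ with $1/l<\alpha\le1-1/l$. Thus the condition $\alpha L\le1$ in Theorem 3.3(ii) is sharp for each such $\alpha$.

By Theorem 3.3(iii), the problem in Theorem 4.4 must have more than one solution. For the subproblem solutions, which are the output of the algorithm in [1], uniqueness does not help.

**Theorem 4.5.** *Let $l\ge2$ and let $\alpha\in(1/l,1)$ be rational. There is a fixed rational problem (1.1) with $l$ blocks, no free variables and $A$ of full column rank, for which it is undecidable, given a rational $x^0\ge0$, whether some $\hat x^k$ is the solution.*

*Proof.* Take $a$ as in the preceding proof, and take $Z$ and its constrained coordinates from (4.3). Apply Lemma 4.1 to $\Theta=\beta I-(a+\beta)ZZ^T$. The eigenvalues of $W=-\frac{a+\beta}{\alpha}ZZ^T$ lie in $(1-l,0]$. Hence $A^TA$ is positive definite, and $(\bar x,\dots,\bar x)$ is the unique solution.

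Direct substitution gives $\Psi(Z\xi)=Z\Phi(\xi)$. For $\xi^0=(w^0,0)$ take

$$e=-\frac{\alpha}{a+\beta}\big(0,\ D(D^TD)^{-1}\xi^0,\ 0\big).$$

Then $We=Z\xi^0$, so $u^k=Z\Phi^k(\xi^0)$ and $\|u^k\|\le\|\xi^0\|$. By Lemma 4.1(ii), $\hat x^k$ is the solution exactly when $P(u^k)=0$. Since $D$ is injective and its rows are unconstrained, this means $\Phi^k(\xi^0)=0$. By (4.2), this happens for some $k$ if and only if the machine halts. ∎

## 5. A Finite Modification and Its Application

For short steps, termination can be enforced by minimizing over the span of the current face, a familiar device in gradient projection methods [14]. Here the extra point is only tested, so the iteration itself is unchanged.

**Algorithm B.** Run Algorithm A. After step (i), compute the point $\tilde p^k$ nearest to $p^k$ among the minimizers of $f$ on $\operatorname{span}F^k$. Stop if $\tilde p^k$ belongs to $K$ and minimizes $f$ on $K$.

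**Theorem 5.1.** *(i) If $\alpha L\le1$, Algorithm B stops after finitely many steps, for every problem and starting point.*

*(ii) Suppose that $\alpha L<1$ and that $f$ has a unique minimizer on $K$. Then, for almost every starting point, $S$ is injective on $\operatorname{span}F^k$ for all large $k$.*

*Proof.* By Lemmas 2.1 and 3.2, $p^k$ and $z^k$ tend to a minimizer $z^*$, and $V=\operatorname{span}F^k$ is constant for $k\ge k_0$.

(i) By (3.3), $\Pi_V\nabla f(z^*)=0$. So the minimizers of $f$ on $V$ form the set $z^*+(V\cap\ker S)$. All increments in (3.3) are orthogonal to $V\cap\ker S$. Hence $\tilde p^{k_0}=z^*$.

(ii) For each face whose span meets $\ker S$ nontrivially, fix a nonzero vector $v$ in the intersection. If this face is the final one, then $\langle v,p^k\rangle=\langle v,u^k\rangle=\langle v,z^k\rangle$ for $k\ge k_0$. So $\langle v,z^k\rangle$ is constant, and $z^{k_0}$ lies in the fixed hyperplane $\langle v,z-z^*\rangle=0$.

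The map $z^k\mapsto z^{k+1}$ is piecewise affine. Its linear parts $\beta I+\alpha\Pi_V(I-Q)$ are block triangular with diagonal blocks $T_V\succ0$ and $\beta I$, and so they are nonsingular. Preimages of null sets are therefore null. The exceptional starting points lie in countably many iterated preimages of finitely many hyperplanes. ∎

Finally, consider the linear program $\min\{c^Tx: Ax=\bar b,\ x\ge0\}$, where $A\in\mathbb R^{m\times n}$. It is treated in [1] through the problem

$$\min\ \tfrac12\big(\|s+A^Ty-c\|^2+\|Ax-\bar b\|^2+(c^Tx-\bar b^Ty)^2\big)\quad\text{s.t.}\quad x\ge0,\ s\ge0. \tag{5.1}$$

With the three blocks $x$, $s$, $y$, the first two column spaces are orthogonal, so $L\le2$. The range allowed in [1] for three blocks is $\alpha<1/2$. Throughout this range, Algorithm A never terminates from a nonoptimal start, whereas Algorithm B always does.

The residual of (5.1) vanishes at a primal-dual optimal pair, so strict complementarity fails in (5.1) at every zero variable. Nevertheless, the subproblem solutions typically violate at most one complementarity condition of the linear program.

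**Corollary 5.2.** *Suppose that the linear program has an optimal basis which is primal and dual nondegenerate. Divide (5.1) into blocks of full column rank, and let $\alpha L<1$. Then, for almost every starting point, the supports of $\hat x^k$ and $\hat s^k$ are eventually constant, contain those of the optimal $x^*$ and $s^*$ respectively, and have at most one index in common.*

*Proof.* Problem (5.1) has a unique solution, and the faces of $K$ correspond to supports. By Lemmas 2.1 and 3.2, the supports are eventually constant and contain those of $x^*$ and $s^*$. The latter two partition $\{1,\dots,n\}$. Together with $y$ they account for $n+m$ columns.

By Theorem 5.1(ii), the columns in the final support, together with those of $y$, are linearly independent. They lie in $\mathbb R^{n+m+1}$, so there is at most one further column. ∎

## References

[1] Z.-L. Wei, Subspace search method for a class of least squares problem, *J. Comput. Math.*, **18** (2000), 133-140.

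[2] S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, *SIAM J. Optim.*, **27** (2017), 2153-2181.

[3] J.V. Burke, M.C. Ferris, Weak sharp minima in mathematical programming, *SIAM J. Control Optim.*, **31** (1993), 1340-1359.

[4] J.V. Burke, J.J. Moré, On the identification of active constraints, *SIAM J. Numer. Anal.*, **25** (1988), 1197-1211.

[5] J. Fadili, J. Malick, G. Peyré, Sensitivity analysis for mirror-stratifiable convex functions, *SIAM J. Optim.*, **28** (2018), 2975-3000.

[6] M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang, Active set identification and rapid convergence for degenerate primal-dual problems, arXiv:2602.10436, 2026.

[7] H.T. Siegelmann, E.D. Sontag, On the computational power of neural nets, *J. Comput. System Sci.*, **50** (1995), 132-150.

[8] P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, *Theoret. Comput. Sci.*, **132** (1994), 113-128.

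[9] C.M. Marcus, R.M. Westervelt, Dynamics of iterated-map neural networks, *Phys. Rev. A*, **40** (1989), 501-504.

[10] J. Šíma, P. Orponen, T. Antti-Poika, On the computational complexity of binary and analog symmetric Hopfield nets, *Neural Comput.*, **12** (2000), 2965-2989.

[11] Z.-Q. Luo, P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, *Ann. Oper. Res.*, **46** (1993), 157-178.

[12] M.L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, NJ, 1967.

[13] P.R. Halmos, Normal dilations and extensions of operators, *Summa Brasil. Math.*, **2** (1950), 125-134.

[14] J.J. Moré, G. Toraldo, On the solution of large quadratic programming problems with bound constraints, *SIAM J. Optim.*, **1** (1991), 93-113.
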